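# Degree Conditions for the Clique Problem with Multiple-Choice Constraints under Minor-Closed Classes of Dependency Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Haxell, an instance of the *clique problem with multiple-choice constraints* (CPMC) is feasible if each subset of its partition has at least $2\Delta$ vertices, where $\Delta$ bounds the number of conflicts of a vertex with other subsets. We ask which *dependency graphs* admit a smaller factor than 2. For a minor-closed class of dependency graphs, we prove that a smaller constant suffices if and only if the class omits some *double fan*, i.e. two fans glued at an end of their rims. In particular, no improvement is possible for series-parallel dependency graphs in general. For series-parallel dependency graphs without a minor isomorphic to the fan with $k$ spokes, we show that the best factor is $2-2^{-\Theta(k)}$. Finally, we determine the connected dependency graphs for which $\Delta+1$ vertices per subset always suffice. Up to pendant trees, these are the single vertex, the cycles and the graphs $K_{2,m}$. Every other connected graph requires a factor of at least $6/5$.

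**Keywords:** Clique Problem, Multiple-Choice Constraints, Independent Transversals, Series-Parallel Graphs, Graph Minors

**Mathematics Subject Classification (MSC2020):** 05C69, 05C35, 05C83, 05D15, 90C27

# 1 Introduction

Many scheduling problems require one option to be selected from each of several subsets so that the selected options are pairwise compatible. This is the *clique problem with multiple-choice constraints* (CPMC). An instance is given by a *compatibility graph* $G$ and a partition $\mathcal V$ of $V(G)$ into stable sets, and a *solution* is a clique with one vertex in each subset. Two non-adjacent vertices from different subsets are *in conflict*. The *dependency graph* has vertex set $\mathcal V$, and two subsets are adjacent in it if some conflict runs between them.

The dependency graph has so far served to identify instances that are easy to solve. Bärmann, Gemander and Merkert [2] treat forests. Bärmann, Gemander, Merkert, Wiertz and Zaragoza Martínez [3] treat series-parallel graphs and, along the way, holes and cacti. They also point out that the solutions of CPMC are the *independent transversals* of the conflict graph. For these, there is a classical existence theorem: if every vertex has at most $\Delta$ conflicts, then $2\Delta$ vertices per subset guarantee a solution [8, 9], while $2\Delta-1$ do not [18].

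On a forest, however, $\Delta+1$ vertices are enough, as a solution can be built greedily from a root. This raises the following question.

> *Which dependency graphs force a solution to exist with fewer than $2\Delta$ vertices per subset?*

For a class $\mathcal C$ of graphs, let $\tau(\mathcal C)$ be the supremum of $n/\Delta$ over all infeasible instances with a dependency graph from $\mathcal C$, subsets of size at least $n$ and at most $\Delta$ conflicts per vertex. Then $\tau(\mathcal C)\le2$, and we want to know when this inequality is strict.

**Contribution** Our main result answers this for all minor-closed classes (Theorem 7.4): we have $\tau(\mathcal C)<2$ if and only if $\mathcal C$ omits some *double fan*. The improvement is uniform in $\Delta$ and in the number of subsets. Double fans are outerplanar, so Haxell's bound is already tight for series-parallel dependency graphs.

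The principal step is a stronger statement for dependency graphs that exclude a single fan as a minor. For every $\eta>0$, subsets of size $(2-\varepsilon)\Delta$ then guarantee a solution that avoids any prescribed $(2-\eta)\Delta$ vertices, where $\varepsilon>0$ depends only on $\eta$ and the fan (Theorem 6.4). To prove it, we exchange arbitrarily large parts of an instance for more restrictive parts whose subsets fall short of $2\Delta$ by only a small amount in total. For series-parallel graphs, this method gives the correct exponential order of $2-\tau$ (Theorem 6.6). We also characterize the graphs for which $\Delta+1$ vertices suffice (Theorem 4.1). Table 1 collects these results.

| Dependency graphs | $\tau$ |
|---|---|
| forests, holes, the graphs $K_{2,m}$ | $1$ |
| any connected graph that is not a vertex, a cycle or a $K_{2,m}$ with pendant trees | at least $6/5$ |
| cacti | $3/2$ |
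| series-parallel graphs without a minor isomorphic to the fan $F_k$ | $2-2^{-\Theta(k)}$ |
| any minor-closed class that omits a double fan | less than $2$ |
| any class that contains all double fans | $2$ |

Table 1: Overview of the thresholds

**Related Literature** The case of a complete dependency graph $K_r$ is a problem of Bollobás, Erdős and Szemerédi [4]. Graver settled $r=3$ (see [4]). After work by Jin [14] and Yuster [21], the results of Szabó and Tardos [18] and of Haxell and Szabó [10] give
$$\tau(K_r)=2-\frac1{\lfloor r/2\rfloor}\qquad(r\ge2).\tag{1}$$
This improves the factor 2 for a bounded number of subsets, which is a special case of our main theorem, although we do not recover the exact constant. Cambie, Haxell, Kang and Wdowinski [5] show that bipartite dependency graphs admit no improvement.

Other refinements of Haxell's theorem concern the conflicts themselves. Loh and Sudakov [15] obtain the factor $1+o(1)$ if each vertex has $o(\Delta)$ conflicts with any single subset. The authors of [1, 12] show that extremal and nearly extremal conflict graphs contain, exactly or approximately, disjoint unions of complete bipartite graphs. We impose no condition on the conflicts between two adjacent subsets beyond the degree bound. To our knowledge, the threshold has not been studied for minor-closed classes before.

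The infeasible instances in Section 3 follow the construction principle of Haxell and Wdowinski [11], which unifies those of [14, 18, 21]. What we add there is control of the dependency graph.

**Structure of the Paper** Section 2 fixes notation and states the known results we use. Section 3 constructs infeasible instances, and Section 4 deals with the threshold $\Delta+1$ and with cacti. In Section 5, we develop the exchange technique. It is applied to graphs without a fan minor in Section 6 and to graphs without a double fan minor in Section 7. Section 8 lists some open questions.

# 2 Notation and Preliminaries

Graphs are finite and, except for the skeletons below, simple. We call a graph *series-parallel* if it has no $K_4$ minor, and a *cactus* if each of its blocks is a vertex, an edge or a cycle.

**Definition 2.1** (Instances on a graph)**.** *An* instance on a graph $H$ *has one subset $V_a$ for each $a\in V(H)$ and has conflicts between $V_a$ and $V_b$ only if $\{a,b\}\in E(H)$. For positive integers $n$ and $\Delta$, it is an* $(n,\Delta)$-instance *if every subset has at least $n$ vertices and every vertex has at most $\Delta$ conflicts. We write $\tau(\mathcal C)$ for the supremum of $n/\Delta$ over the infeasible $(n,\Delta)$-instances on graphs in $\mathcal C$, and $\tau(H)$ for $\tau(\{H\})$.*

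Pairs within one subset never count as conflicts. The set of vertices in conflict with $v$ is denoted by $\Gamma(v)$. To *join* two sets means to put each vertex of one in conflict with each vertex of the other. A *solution on* $X\subseteq V(H)$ is a solution of the subinstance formed by the subsets $V_a$ with $a\in X$. When proving feasibility, we may always shrink the subsets first.

**Definition 2.2** (Fans and double fans)**.** *The* fan *$F_k$ consists of a path on $k$ vertices, its* rim, *and a* hub *adjacent to all of them. The* double fan *$D_k$ consists of a path $(p_1,\dots,p_{2k-1})$, a vertex adjacent to $p_1,\dots,p_k$ and a second vertex adjacent to $p_k,\dots,p_{2k-1}$.*

The graphs without an $F_2$ minor are the forests, and those without an $F_3$ minor are the cacti.

We use Haxell's theorem in the following form. The *deficit* of a subset $V$ with at most $2\Delta$ vertices is $\operatorname{def}(V):=2\Delta-|V|$. Here, empty subsets are allowed.

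**Theorem 2.3** (Haxell [8, 9]; see [12, Corollary 15])**.** *Suppose that every subset has at most $2\Delta$ vertices and every vertex has at most $\Delta$ conflicts. If the deficits of all subsets sum to less than $2\Delta$, then the instance is feasible.*

We also need three results from structural graph theory.

**Theorem 2.4** (Tutte [19])**.** *Every edge of a 3-connected graph lies on an induced cycle such that deleting the vertices of the cycle leaves a connected graph.*

**Theorem 2.5** (Tutte decomposition [6, 20])**.** *Every 2-connected graph $B$ arises by 2-sums along a tree $\mathcal T$ whose nodes carry* skeletons. *Each skeleton is a cycle, a bond (two vertices with at least three parallel edges) or a simple 3-connected graph. Adjacent skeletons share a* virtual edge, *which is deleted in the 2-sum, and they are neither both cycles nor both bonds. The 2-sum over any subtree of $\mathcal T$ is, up to parallel edges, a minor of $B$.*

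A *bramble* is a family of connected vertex sets any two of which intersect or are linked by an edge. Its *order* is the least size of a set meeting all of its members.

**Theorem 2.6** ([16, 17])**.** *For every planar graph $D$ there is an integer $g$ such that every graph with a bramble of order at least $g$ has a $D$ minor.*

# 3 Infeasible Instances

We begin with a way of transmitting a conflict along a path of the dependency graph.

**Lemma 3.1** (Paths)**.** *Let $\Delta<n\le2\Delta$, and let all subsets have size $n$. Consider a path of length $\ell$ in $H$ from $s$ to $t$, or a cycle of length $\ell$ through $s=t$. Let $X\subseteq V_s$ and $Y\subseteq V_t$ have at most $\Delta$ elements each. Then we can place conflicts along the path or cycle such that no solution meets both $X$ and $Y$ and the vertices of the inner subsets receive at most $\Delta$ conflicts. In $V_s$ and $V_t$, the only new conflicts are $p$ for each vertex of $X$ and $q$ for each vertex of $Y$, where*

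1. *$(p,q)=(|Y|,|X|)$ if $\ell=1$,*
2. *$p,q\le\Delta$ with $p+q=n$ may be chosen freely if $\ell=2$,*
3. *$p=q=n-\Delta$ if $\ell\ge3$.*

*Proof.* For $\ell=1$, join $X$ to $Y$. Otherwise, split the $i$-th inner subset into sets $A_i$ and $B_i$ of size at most $\Delta$, with $|A_1|=p$ and $|B_{\ell-1}|=q$. Join $X$ to $A_1$, each $B_i$ to $A_{i+1}$, and $B_{\ell-1}$ to $Y$. A solution that meets $X$ meets every $B_i$ and therefore avoids $Y$. □

We say that the path *forbids* $X\times Y$ at *price* $(p,q)$, or at price $p$ if $p=q$.

**Lemma 3.2.** *If a connected graph $H$ contains two cycles with at most one common vertex, then there is an infeasible $(3,2)$-instance on $H$.*

*Proof.* By Lemma 3.1 with $X=Y$, a cycle can exclude up to two vertices of one of its subsets from all solutions, and each of these receives two conflicts. Take a shortest path between the two cycles, possibly a single vertex. Let the first cycle exclude two vertices of the first subset on this path. Join the remaining vertex to two vertices of the next subset, and continue in this way. Let the second cycle exclude the one vertex that remains in the last subset. □

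**Theorem 3.3.** *For every $\Delta\ge1$, there is a $(2\Delta-1,\Delta)$-instance on $F_\Delta$ in which some vertex lies in no solution, and there is an infeasible $(2\Delta-1,\Delta)$-instance on $D_\Delta$.*

*Proof.* Let the hub subset be $A\cup\{z_2,\dots,z_\Delta\}$ with $|A|=\Delta$. Let the $i$-th rim subset be $X_i\cup Y_i$ with $|X_i|=\Delta-1$ and $|Y_i|=\Delta$. Join $Y_1$ to $A$, and for $i\ge2$ join $Y_i$ to $X_{i-1}\cup\{z_i\}$. No vertex has more than $\Delta$ conflicts.

The hub vertex of a solution is joined to some $Y_i$. The solution then meets $X_i,X_{i+1},\dots,X_\Delta$, so it avoids $Y_\Delta$. The vertices of $X_\Delta$ have no conflicts yet. Attach a second fan at the last rim subset, with $X_\Delta$ in the role of $Y_\Delta$. The result is an infeasible instance on $D_\Delta$. □

As $D_k$ has $2k+1$ vertices, (1) shows that $\tau(D_k)=\tau(K_{2k+1})=2-1/k$. Thus, for an odd number of subsets, the worst case is attained on an outerplanar graph. The next construction approaches the factor 2 with much smaller fan minors.

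**Theorem 3.4.** *For every $h\ge1$, there is an infeasible $(2^{h+1}-1,2^h)$-instance on an outerplanar graph without an $F_{2h+1}$ minor.*

*Proof.* Let $\Delta=2^h$, and let all subsets have size $2\Delta-1$. For $j=0,\dots,h$, we construct an instance on a graph $H_j$ with two distinguished vertices $s,t$. It has sets $Z_s\subseteq V_s$ and $Z_t\subseteq V_t$, each consisting of $\Delta-2^j$ vertices without conflicts, such that every solution meets $Z_s\cup Z_t$. For $j=h$, this means that the instance is infeasible.

The graph $H_0$ is the edge $\{s,t\}$, and we join $\Delta$ vertices of $V_s$ to $\Delta$ vertices of $V_t$. For the step from $j<h$ to $j+1$, take two copies with distinguished vertices $s_1,t_1$ and $s_2,t_2$. Add a vertex adjacent to these four, with subset $A_1\cup A_2$, where $|A_1|=\Delta$ and $|A_2|=\Delta-1$. For $i=1,2$, choose $Z_i'\subseteq Z_{s_i}$ of size $2^j$ and join $A_i$ to the $\Delta$ vertices of $Z_{t_i}\cup Z_i'$. A solution that meets $A_i$ must meet $Z_{s_i}\setminus Z_i'$. We therefore distinguish $s_1$ and $s_2$, together with these two sets.

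It remains to examine $H_h$. Let $H_j^+$ be $H_j$ with a new vertex adjacent to $s$ and $t$. Then $H_{j+1}$ consists of two copies of $H_j^+$ whose new vertices are identified. By induction, $H_j^+$ has an outerplane drawing with both new edges on the outer face. Its weak dual is a complete binary tree with $j+1$ levels, rooted at the bounded face that contains the new vertex. Hence the weak dual of $H_h$ has no path on more than $2h-1$ vertices.

Passing to a connected minor of a plane graph passes to a minor of its weak dual. The weak dual of an outerplane $F_{2h+1}$ is a path on $2h$ vertices, so $F_{2h+1}$ is not a minor of $H_h$. □

# 4 Holes, Cacti and the Threshold $\Delta+1$

The *core* of a connected graph is obtained by deleting vertices of degree one, one at a time, for as long as possible. Every graph with an edge has $\tau\ge1$, since we can join two subsets of size $\Delta$. We now determine when equality holds.

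**Theorem 4.1.** *Let $H$ be connected. If its core is a single vertex, a cycle or some $K_{2,m}$, then every $(\Delta+1,\Delta)$-instance on $H$ is feasible. Otherwise, $\tau(H)\ge6/5$.*

*Proof.* For the first statement, let all subsets have size $n=\Delta+1$. Solutions extend greedily to pendant trees, so we may assume that $H$ is a cycle or $K_{2,m}$.

For a cycle, we adapt the usual proof of Graver's theorem. Let $\mu$ be the largest number of conflicts that a vertex has with a single subset. Number the subsets $V_1,\dots,V_\ell$ along the cycle such that some $v_1\in V_1$ has $\mu$ conflicts with $V_2$. Choose $v_2,\dots,v_{\ell-1}$ in turn, each compatible with its predecessor. In $V_\ell$, the vertex $v_1$ excludes at most $\Delta-\mu$ vertices and $v_{\ell-1}$ at most $\mu$. Hence one vertex remains.

For $K_{2,m}$, let $V_s,V_t$ be the subsets on the side of size two, and let $M_1,\dots,M_m$ be the others. Write $d_i(x):=|\Gamma(x)\cap M_i|$. Suppose the instance is infeasible. For each $(u,v)\in V_s\times V_t$, fix an index $i$ with $M_i\subseteq\Gamma(u)\cup\Gamma(v)$, and say that $u$ and $v$ *use* $i$. Each $x\in V_s\cup V_t$ uses at least two indices. Indeed, if $x$ used only $i$, then a vertex of $M_i\setminus\Gamma(x)$ would be in conflict with the whole subset opposite to $x$.

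Choose $x$ and an index $i$ used by $x$ such that $\mu:=d_i(x)$ is minimum. The other vertex $y$ of the corresponding pair has $d_i(y)\ge n-\mu$. It also uses an index $j\ne i$, for which $d_j(y)\ge\mu$. Thus $y$ has at least $n$ conflicts, a contradiction.

For the second statement, first let $H$ contain a *theta graph* other than $K_{2,3}$, i.e. three internally disjoint paths between two vertices $s$ and $t$ that do not all have length two. We construct an infeasible $(6,5)$-instance with Lemma 3.1.

**At most one path has length two** Let the first path be a shortest one. Split $V_s$ into sets $X_1,X_2,X_3$ of sizes $4,1,1$, and split $V_t$ into $Y_1,Y_2,Y_3$ in the same way. Let the $i$-th path forbid $(V_s\setminus X_i)\times(V_t\setminus Y_i)$. This covers all of $V_s\times V_t$. The price is 2 for a path of length one, 3 for a path of length two and 1 for a longer path. Each vertex pays for two paths, so it has at most five conflicts.

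**The lengths are 2, 2 and 1** Choose distinct $x_1,x_2\in V_s$ and split $V_t$ into sets $Y_1,Y_2$ of size three. For $i=1,2$, join $x_i$ to $Y_i$, and let the $i$-th path forbid $(V_s\setminus\{x_i\})\times Y_i$ at price $(2,4)$. The vertices $x_1,x_2$ and those of $V_t$ have five conflicts, and the other vertices of $V_s$ have four.

**The lengths are 2, 2 and at least 3** Write $V_s=\{x\}\cup X_1\cup X_2$ with $|X_1|=3$ and $|X_2|=2$, and likewise $V_t=\{y\}\cup Y_1\cup Y_2$. The long path forbids $(X_1\cup X_2)\times(Y_1\cup Y_2)$ at price 1. The first short path forbids $(\{x\}\cup X_1)\times(\{y\}\cup Y_1)$ at price 3. Split the inner subset of the second short path into sets $A,M,B$ of size two. Join $x$ to $A$, $X_2$ to $A\cup M$, $Y_2$ to $M\cup B$, and $y$ to $B$. This forbids the remaining pairs, and no vertex has more than five conflicts.

By these constructions and Lemma 3.2, we may assume that any two cycles of $H$ share at least two vertices and that every theta subgraph is a $K_{2,3}$. Then the core is a single vertex or a 2-connected graph $B$. If $B$ is not a cycle, it contains a $K_{2,m}$ with $m\ge3$. Choose $m$ maximum, and let $s,t$ form the side of size two.

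If $B$ is larger than this subgraph, then the subgraph has an ear in $B$. An ear from $s$ to $t$ either increases $m$ or yields a theta graph other than $K_{2,3}$. Any other ear yields a theta graph in which one path is a single edge. Hence $B=K_{2,m}$. □

**Theorem 4.2.** *Every $(n,\Delta)$-instance on a cactus with $n>3\Delta/2$ is feasible, and the class of cacti has $\tau=3/2$.*

*Proof.* We extend a solution block by block. Bridges are handled greedily. Suppose a vertex $v$ has been chosen in one subset of a cycle. It has at most $\Delta/2$ conflicts with one of the two neighbouring subsets. Go greedily around the cycle so that this subset comes last. At most $3\Delta/2$ of its vertices are excluded. The lower bound is Lemma 3.2. □

# 5 Gadgets and Their Weights

Theorem 2.3 applies to subsets of size $(2-\varepsilon)\Delta$ only as long as there are fewer than $2/\varepsilon$ of them. Our aim is to reduce the total deficit of an instance without making the instance easier. Throughout this section, $\Delta$ is fixed, all subsets have at most $2\Delta$ vertices, and all vertices have at most $\Delta$ conflicts.

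**Definition 5.1** (Gadgets, replacements and weights)**.** *A* gadget *$J$ is an instance whose subsets are divided into* terminal *and* inner *subsets. Its* cost *is the total deficit of the inner subsets. A choice of one vertex from each terminal subset is* blocked *if it is contained in no solution of $J$.*

*A gadget $J'$ with the same terminal subsets* replaces *$J$ if every choice blocked in $J$ is blocked in $J'$, and no terminal vertex has more conflicts in $J'$ than in $J$. The* weight *$w(J)$ is the minimum cost of a gadget that replaces $J$.*

The dependency graph of a replacement is arbitrary. We always have $w(J)\le2\Delta$, because one empty inner subset blocks everything. Suppose $J$ is part of a larger gadget, in which its inner subsets are inner and have no further conflicts. Then exchanging $J$ for a replacement yields a replacement of the larger gadget. We use this fact without further mention, and we write $d_J(u)$ for the number of conflicts of $u$ in $J$.

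**Lemma 5.2.** *Let $J$ be a gadget.*

1. *If $J$ has no terminal subset and $w(J)<2\Delta$, then $J$ is feasible.*
2. *If $J$ has one terminal subset and $w(J)<\Delta$, then no terminal vertex is blocked.*
3. *If $J$ has two terminal subsets $W,W'$, then each $u\in W$ forms a blocked pair with at most $d_J(u)+w(J)$ vertices of $W'$.*

*Proof.* Pass to a replacement of minimum cost. The first statement is Theorem 2.3, and the second follows from it after deleting the conflicts of the given vertex from the inner subsets.

For the third, let $Y\subseteq W'$ be the set in question. Remove $W$, shrink $W'$ to $Y$ and delete $\Gamma(u)$. The remaining instance is infeasible, so $w(J)+(2\Delta-|Y|)+d_J(u)\ge2\Delta$. □

## 5.1 Parallel Compositions

A gadget $J$ is a *parallel composition* of $J_1,\dots,J_m$ if its inner subsets and its conflicts are partitioned among the $J_i$, and the terminal subsets of each $J_i$ are terminal subsets of $J$.

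**Lemma 5.3.** *Let $J$ be a parallel composition of $J_1,\dots,J_m$ with at most $t$ terminal subsets, where $t\ge1$. Then $w(J)$ is at most the sum of the $8t^3+4$ largest weights $w(J_i)$.*

*Proof.* Exchange each $J_i$ for a replacement of minimum cost $w_i$. Move all conflicts between terminal vertices into a separate gadget, which has cost zero. If four of the $w_i$ exceed $\Delta/2$, the claim follows from $w(J)\le2\Delta$. So assume that at most three do.

Consider an index $i$ with $w_i\le\Delta/2$, and let $T_i$ be the set of terminal vertices with at least $\Delta/(2t)$ conflicts in $J_i$. By Theorem 2.3, the vertices of a choice blocked in $J_i$ have at least $3\Delta/2$ conflicts in $J_i$ altogether. One vertex contributes at most $\Delta$, so at least two of the chosen vertices lie in $T_i$.

If $|T_i|\le\Delta/(2t)$, we can therefore replace $J_i$ at cost zero: discard its inner subsets and put any two vertices of $T_i$ from different subsets in conflict. There are at most $2t\Delta$ terminal vertices, and each lies in at most $2t$ sets $T_i$. Hence fewer than $8t^3$ of these sets have more than $\Delta/(2t)$ elements. In total, at most $8t^3+3$ of the costs $w_i$ remain. □

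## 5.2 Series Compositions

A gadget $J$ is a *series composition* of $J_1,\dots,J_m$ if it is their union, each $J_i$ has terminal subsets $W_{i-1}$ and $W_i$, and the $J_i$ are otherwise disjoint. Its terminal subsets are $W_0$ and $W_m$. The next lemma is the central step. It bounds the weight of a long chain in terms of its ends alone, provided that no link in between is too heavy.

**Lemma 5.4.** *Let $J$ be a series composition of $J_1,\dots,J_m$ with $m\ge3$. Assume $w(J_i)<\Delta/2$ for all $i$ and $\operatorname{def}(W_i)<\Delta/2$ for $0<i<m$. Then $w(J)\le128\,\omega$, where*
$$\omega:=\max\{w(J_1),\,w(J_2),\,w(J_{m-1}),\,w(J_m),\,\operatorname{def}(W_1),\,\operatorname{def}(W_{m-1})\}.$$

*Proof.* Since $w(J)\le2\Delta$, we may assume $64\omega<\Delta$. Let $M$ be the series composition of $J_2,\dots,J_{m-1}$. By Lemma 5.2, each terminal vertex of one of these gadgets is blocked with fewer than $3\Delta/2$ vertices of the opposite terminal subset. It therefore has an unblocked partner there.

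Consequently, any $y\in W_{m-1}$ extends through $J_{m-1},\dots,J_3$ to some vertex of $W_2$. That vertex is blocked in $J_2$ with at most $\Delta+\omega$ vertices of $W_1$. Together with the symmetric argument, this gives
$$\text{each terminal vertex of $M$ lies in at most $\Delta+\omega$ blocked pairs of $M$.}\tag{2}$$

For $u\in W_0$, let $R(u)\subseteq W_1$ be the set of vertices not blocked with $u$ in $J_1$. Define $R(v)\subseteq W_{m-1}$ for $v\in W_m$ in the same way from $J_m$. By Lemma 5.2,
$$|R(u)|\ge2\Delta-2\omega-d_J(u)\ge\Delta-2\omega.\tag{3}$$
A pair $(u,v)$ is blocked in $J$ exactly if all pairs in $R(u)\times R(v)$ are blocked in $M$. Call a terminal vertex of $J$ *active* if it lies in a blocked pair. For active $u$, (2) and (3) yield
$$|R(u)|\le\Delta+\omega\qquad\text{and}\qquad d_J(u)\ge\Delta-3\omega.\tag{4}$$
The same bounds hold in $W_m$.

**The blocked pairs lie in at most two products** Let $(u,v)$ and $(u',v')$ be blocked in $J$, and suppose that $R(u)$ meets $R(u')$. Applying (2) to a common vertex gives $|R(v)\cup R(v')|\le\Delta+\omega$. By (3), the sets $R(v)$ and $R(v')$ then meet, and the same argument in reverse gives
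$$|R(u)\cup R(u')|\le\Delta+\omega,\qquad|R(u)\cap R(u')|\ge\Delta-5\omega.\tag{5}$$
As $2(\Delta-5\omega)>\Delta+\omega$, the relation "$R(u)$ meets $R(u')$" is an equivalence relation on the active vertices of $W_0$. It has at most two classes, because $3(\Delta-2\omega)>2\Delta$. The same is true in $W_m$.

We have also seen that $u,u'$ are equivalent if and only if $v,v'$ are. Hence the blocked pairs lie in at most two products $X\times Y$ of classes, and no class occurs in both products.

**Each class has at most $\Delta+8\omega$ vertices** Fix $u_0$ in a class $X\subseteq W_0$ and let $T:=W_1\setminus R(u_0)$. Then $|T|\ge\Delta-2\omega$ by (4). By (3) and (5), each $u\in X$ satisfies $|R(u)\cap T|\le3\omega$. Counting the pairs in $X\times T$ that are blocked in $J_1$ from both sides, we get
$$|X|\,(|T|-3\omega)\le|T|\,(\Delta+\omega).$$
Since $|X|/|T|\le2\Delta/(\Delta-2\omega)\le7/3$, it follows that $|X|\le\Delta+8\omega$. Classes in $W_m$ are treated alike.

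**Each product can be blocked at cost $64\omega$** Write $X=X_1\cup X_2$ and $Y=Y_1\cup Y_2$ as disjoint unions with $|X_1|,|Y_1|\le\Delta$ and $|X_2|,|Y_2|\le8\omega$. Introduce four inner subsets $A_i\cup B_i$ with $|A_i|=|B_i|=\Delta-8\omega$. Join
$$A_1\text{ to }X_1,\qquad A_2\text{ to }B_1\cup X_2,\qquad B_2\text{ to }A_3,\qquad B_3\text{ to }A_4\cup Y_2,\qquad B_4\text{ to }Y_1.$$
A solution that meets $X$ meets $B_2$, and a solution that meets $Y$ meets $A_3$. Thus $X\times Y$ is blocked. Inner vertices have at most $\Delta$ conflicts. The vertices of $X\cup Y$ have $\Delta-8\omega$ conflicts, which is permitted by (4).

Doing this for both products gives a replacement of $J$ of cost at most $128\omega$. □

The factor 128 would be too large for our application. We reduce it by applying Lemma 5.4 only between light links.

**Lemma 5.5.** *Let $J$ be a series composition of $J_1,\dots,J_m$. Put $y_i:=w(J_i)+\operatorname{def}(W_i)$ for $i<m$ and $y_m:=w(J_m)$. Let $\lambda$ be a positive integer, and let $\sigma$ be the sum of the $2\lambda+11$ largest $y_i$. Then $w(J)\le(1+516/\lambda)\,\sigma$.*

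*Proof.* We may assume $\sigma<2\Delta$. Then at most three indices have $y_i\ge\Delta/2$, and they split the other indices into at most four intervals. Call $i$ *light* if $y_i\le\sigma/\lambda$. Fewer than $\lambda$ indices are not light.

In each interval, let $(p,p+1)$ be the first and $(q-1,q)$ the last pair of consecutive light indices. If these exist and $q\ge p+2$, replace the composition of $J_p,\dots,J_q$ by means of Lemma 5.4. Including the deficit of $W_q$ if $q<m$, this costs at most $129\sigma/\lambda$. Every other index $i$ is *kept*, and it costs $y_i$ once $J_i$ is exchanged for a cheapest replacement.

Within an interval, each light index before $p$ is followed by a non-light one, and each light index after $q$ is preceded by a non-light one. If $p$ does not exist, no two light indices of the interval are consecutive. In all cases, the kept light indices of an interval outnumber its kept non-light indices by at most two. Hence at most $2\lambda+4\cdot2+3$ indices are kept. They cost at most $\sigma$ together, and the replaced parts cost at most $4\cdot129\sigma/\lambda$. □

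# 6 Dependency Graphs without a Fan Minor

We now show that the blocks of a graph without a large fan minor arise from a bounded number of rounds of the above compositions.

**Definition 6.1** (Levels)**.** *A* rooted graph *is a graph with a set of terminals. The class $\mathcal L(t,0)$ consists of the graphs with at most $t$ vertices, all of which are terminals. The class $\mathcal L(t,h+1)$ consists of $\mathcal L(t,h)$ and all rooted graphs with at most $t$ terminals that arise from members of $\mathcal L(t,h)$ by one of the following operations.*

**Parallel composition** *Take the edge-disjoint union of any number of rooted graphs whose terminals belong to a common new terminal set and whose other vertices are all distinct and outside this set.*

**Series composition** *Concatenate any number of graphs with two terminals each, keeping the two outer terminals.*

**Forgetting** *Turn one terminal into a non-terminal.*

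An instance on a rooted graph is a gadget in the obvious way.

**Lemma 6.2.** *For all $t\ge1$ and $0<\xi\le1$, there is a constant $C$ with the following property. Let $J$ be a gadget on a member of $\mathcal L(t,h)$, let $\delta\ge0$, and let $z(J)$ be the sum of $\max\{0,\operatorname{def}(V)-\delta\}$ over the inner subsets $V$. Then*
$$w(J)\le(1+\xi)^h z(J)+C^h\delta.$$

*Proof.* Let $\lambda:=\lceil516/\xi\rceil$, $c:=\max\{8t^3+4,\,2\lambda+11\}$ and $C:=4c$. We use induction on $h$. For $h=0$, the weight is zero.

For the step to $h+1$, put $\alpha:=(1+\xi)^h$. Forgetting a terminal increases the weight by at most the deficit of its subset, so $w(J)\le\alpha z(J)+(C^h+1)\delta$. For a parallel composition, Lemma 5.3 gives $w(J)\le\alpha z(J)+cC^h\delta$. For a series composition, any $c$ of the numbers $y_i$ in Lemma 5.5 sum to at most $\alpha z(J)+c(C^h+1)\delta$. Hence
$$w(J)\le(1+\xi)\bigl(\alpha z(J)+2cC^h\delta\bigr)\le(1+\xi)^{h+1}z(J)+C^{h+1}\delta.\qquad\square$$

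The next lemma uses standard arguments. Related statements on long paths in 3-connected graphs and on excluded fans can be found in [7, 13].

**Lemma 6.3.** *For every $k\ge2$, there are $t$ and $h$ such that every block $B$ of a graph without an $F_k$ minor, rooted at no vertex or at any one vertex, belongs to $\mathcal L(t,h)$. If $B$ is series-parallel, we can take $t=2$ and $h=8k+3$.*

*Proof.* We may assume that $B$ is 2-connected. Let $\mathcal T$ be the tree from Theorem 2.5.

**Paths in $\mathcal T$ have fewer than $8k$ nodes** Otherwise, some path has $4(2k-1)$ consecutive inner nodes. In each of their skeletons, choose a cycle through the two virtual edges $e,e'$ used by the path. Deleting $e$ and $e'$ from this cycle leaves two disjoint paths, which may be single vertices. In the 2-sum of the skeletons, these combine to two disjoint paths $P$ and $Q$.

A skeleton that is not a cycle remains connected after deleting $e$ and $e'$. It therefore contains a *rung*, i.e. a path between $P$ and $Q$ that is internally disjoint from both. A skeleton that is not a bond contributes an edge to $P$ or $Q$. Divide the nodes into $2k-1$ consecutive groups of four. In each group, one of the first two nodes provides a rung, and one of the last two provides an edge of $P$ or $Q$.

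We obtain $2k-1$ internally disjoint rungs whose ends appear in order along $P$ and $Q$, and consecutive rungs differ in at least one end. Thus one of $P,Q$ contains $k$ distinct ends. Contracting the other path yields an $F_k$ minor, a contradiction.

**Paths in a 3-connected skeleton $R$ have fewer than $k^k$ vertices** For non-adjacent $x,y\in V(R)$, apply Theorem 2.4 to the edge $\{x,y\}$ in $R+\{x,y\}$. This gives a path from $x$ to $y$ in $R$ whose deletion leaves a connected graph, and each vertex of the path has a neighbour in that graph. The path has fewer than $k$ vertices, as $R$ has no $F_k$ minor. Hence $R$ has diameter at most $k-1$.

Consider the distance layers $0,\dots,k-1$ around some vertex, and let $p_i$ be the maximum number of vertices of a path within the layers $i,i+1,\dots$. Such a path contains at most $k-1$ vertices of layer $i$. This is clear for $i=0$, and for $i\geq 1$ the earlier layers could otherwise be contracted to the hub of an $F_k$. It follows that $p_i+1\le k(p_{i+1}+1)$, and so $p_0<k^k$.

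**Construction of $B$** Choose an edge $e_0$ of $B$, incident with the terminal if there is one, and root $\mathcal T$ at the node containing it. The *parent edge* of a node is the virtual edge shared with its parent, or $e_0$ for the root. To each node we assign the graph formed by the non-virtual edges other than $e_0$ in its subtree, rooted at the ends of the parent edge. Each other edge of the skeleton stands for a *piece*, which is a single edge or the rooted graph of a child.

A cycle requires one series composition of its pieces, and a bond requires one parallel composition. For a 3-connected skeleton, delete the ends of the parent edge and take a depth-first search forest of the rest. It has fewer than $k^k$ levels, which we process from the bottom up. At a vertex $x$, the terminals are $x$, its ancestors and the ends of the parent edge. Compose in parallel the results for the children of $x$ and the pieces between $x$ and the other terminals, and then forget $x$. A last parallel composition combines the trees of the forest.

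This takes at most $2k^k+1$ rounds per node of $\mathcal T$, with at most $k^k+2$ terminals. At most three more rounds add $e_0$ and forget its ends as required. If $B$ is series-parallel, then no skeleton is 3-connected, and one round per node with two terminals suffices. □

**Theorem 6.4.** *For every $k\ge2$ and $0<\eta\le1$, there is an $\varepsilon>0$ with the following property. Consider an $(n,\Delta)$-instance with $n\ge(2-\varepsilon)\Delta$ on a graph without an $F_k$ minor, and let $Z$ be any set of at most $(2-\eta)\Delta$ of its vertices. Then some solution avoids $Z$.*

*Proof.* Take $t,h$ from Lemma 6.3. Choose $0<\xi\le1$ with $(1+\xi)^h(2-\eta/2)<2$. With $C$ from Lemma 6.2, choose $\varepsilon>0$ such that
$$(1+\xi)^h(2-\eta/2)+C^h\varepsilon<2.$$
Shrink all subsets to size $\min\{n,2\Delta\}$, and put $\delta:=\varepsilon\Delta$. If we delete at most $(2-\eta/2)\Delta$ vertices from the subinstance on a block, then $z\le(2-\eta/2)\Delta$. By Lemmas 6.2 and 5.2, this subinstance remains feasible.

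We may assume that the graph is connected. Start with a block $B_0$ whose subsets contain the most vertices of $Z$, and choose a solution on $B_0$ avoiding $Z$. Then proceed outwards along the block tree. Let $B$ be the next block, attached at the cut vertex $c$, and let $v\in V_c$ be the vertex already chosen. Since $B-c$ is disjoint from $B_0$, its subsets contain at most $|Z|/2$ vertices of $Z$. Together with $\Gamma(v)$, we have to avoid at most $(2-\eta/2)\Delta$ vertices in these subsets. This is possible by the first paragraph. □

In polyhedral terms, the following corollary says when no variable vanishes identically on the CPMC polytope.

**Corollary 6.5.** *A minor-closed class $\mathcal C$ omits some fan if and only if there is an $\varepsilon>0$ such that, in every $(n,\Delta)$-instance with $n\ge(2-\varepsilon)\Delta$ on a graph in $\mathcal C$, every vertex lies in a solution.*

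*Proof.* If $\mathcal C$ omits a fan, apply Theorem 6.4 with $Z=\Gamma(v)$, and exchange the chosen vertex in the subset of $v$ for $v$. The converse follows from Theorem 3.3. □

**Theorem 6.6.** *Let $\mathcal S_k$ be the class of series-parallel graphs without an $F_k$ minor. There is an absolute constant $c$ such that, for all $k\ge2$,*
$$2-2^{-\lfloor(k-1)/2\rfloor}\le\tau(\mathcal S_k)\le2-2^{-ck}.$$

*Proof.* The lower bound is trivial for $k=2$ and follows from Theorem 3.4 for $k\ge3$. For the upper bound, take $C$ from Lemma 6.2 with $t=2$ and $\xi=1$. Let $n>(2-C^{-(8k+3)})\Delta$, and shrink all subsets to size $\min\{n,2\Delta\}$. Let $\delta$ be their common deficit, so that $z=0$.

By Lemmas 6.2 and 6.3, each block rooted at one vertex has weight less than $\Delta$. By Lemma 5.2, no vertex of its terminal subset is blocked. A solution can thus be built block by block. □

The lower bound is exact for forests ($k=2$) and cacti ($k=3$) by Section 4.

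# 7 Dependency Graphs without a Double Fan Minor

One fan can exclude vertices from all solutions, but the infeasible instance in Theorem 3.3 uses two. We now show that this is unavoidable.

**Definition 7.1** (Rims)**.** *Let $a$ be a vertex of a graph $H$. An* $a$-rim *of length $\ell$ is a sequence of $\ell$ disjoint connected vertex sets of $H-a$, each of which is adjacent to $a$, such that consecutive sets are adjacent.*

Deleting one vertex other than $a$ from an $a$-rim of length $2\ell$ leaves $\ell$ consecutive sets intact. These form an $a$-rim of length $\ell$.

**Lemma 7.2.** *For every $k$, there is a $\rho$ with the following property. If $H$ has no $D_k$ minor and $a\ne b$, then no component of $H-\{a,b\}$ contains both an $a$-rim and a $b$-rim of length $\rho$.*

*Proof.* Take $g$ from Theorem 2.6 for $D=D_k$, and let $\rho:=2kg$. Suppose a component contains both rims. Cut each into $g$ segments of $2k$ consecutive sets, and denote the unions of the segments by $X_1,\dots,X_g$ and $Y_1,\dots,Y_g$.

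If every $X_i$ meets every $Y_j$, then the sets $X_i\cup Y_j$ form a bramble of order at least $g$, which is impossible. So some $X_i$ and $Y_j$ are disjoint. Link them by a shortest path in the component. In each of the two segments, there is a run of $k$ consecutive sets that ends with the set reached by this path. Contracting the path and the sets of these two runs gives a $D_k$ minor with hubs $a$ and $b$. □

**Lemma 7.3.** *For all $k\ge1$ and $\ell\ge2$, there is a $k'$ such that every graph with an $F_{k'}$ minor has a $D_k$ minor or a vertex $a$ with an $a$-rim of length $\ell$.*

*Proof.* Consider branch sets of an $F_{k'}$ minor. There is a tree with one leaf in each of the $k'$ rim sets and all other vertices in the hub set. If it has a vertex $a$ of degree at least $\ell$, then $\ell$ paths that are disjoint apart from $a$ lead from $a$ to distinct rim sets. Adding them to these sets and merging intermediate rim sets gives an $a$-rim of length $\ell$.

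Otherwise, for large $k'$, some path in the hub set contains $4k^2$ branch vertices of the tree. From these, disjoint paths lead to distinct rim sets. By the Erdős–Szekeres theorem, $2k$ of them arrive in monotone order. Cut the path in the hub set between the $k$-th and the $(k+1)$-th of these branch vertices. Its two parts are the hubs of a $D_k$ minor. □

**Theorem 7.4.** *Let $\mathcal C$ be a minor-closed class of graphs.*

1. *If $\mathcal C$ contains all double fans, then for every $\Delta$ there is an infeasible $(2\Delta-1,\Delta)$-instance on a graph in $\mathcal C$.*
2. *If $\mathcal C$ omits $D_k$, then there is an $\varepsilon>0$, depending only on $k$, such that every $(n,\Delta)$-instance with $n\ge(2-\varepsilon)\Delta$ on a graph in $\mathcal C$ is feasible.*

*In particular, $\tau(\mathcal C)<2$ if and only if $\mathcal C$ omits some double fan.*

*Proof.* The first statement is contained in Theorem 3.3. For the second, take $\rho$ from Lemma 7.2, take $k'\ge2$ from Lemma 7.3 with $\ell=4\rho$, and take $\varepsilon$ from Theorem 6.4 for $k'$ and $\eta=1/4$. Suppose there is an infeasible $(n,\Delta)$-instance with $n\ge(2-\varepsilon)\Delta$ on a graph $H\in\mathcal C$. Choose one with $|V(H)|$ minimum.

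Call $X\subseteq V(H)$ *quiet* if no $c\in X$ has a $c$-rim of length $4\rho$ within $X$. A quiet set induces a graph without an $F_{k'}$ minor. Hence
$$\text{on a quiet set, some solution avoids any prescribed $7\Delta/4$ vertices.}\tag{6}$$

**Step 1: Isolating one fan** We find distinct vertices $a,b$ and a component $K$ of $H-\{a,b\}$ such that
$$K\text{ contains an $a$-rim of length $\rho$, and no $c\in K$ has a $c$-rim of length $2\rho$ within $K$.}\tag{7}$$
Consider the triples $(a,b,K)$ in which $a\neq b$ and $K$ is a component of $H-\{a,b\}$ containing an $a$-rim of length $2\rho$. Such triples exist, because $V(H)$ is not quiet by (6). Choose one with $|K|$ minimum.

If it violates (7), then there are $c\in K$ and a component $Q$ of $K-c$ that contains a $c$-rim of length $2\rho$. The set $Q$ is adjacent to both $a$ and $b$, since otherwise $(c,b,Q)$ or $(c,a,Q)$ would be a smaller triple. Some component $K'$ of $K-c$ contains an $a$-rim of length $\rho$. By Lemma 7.2, the sets $K'$ and $Q$ lie in different components of $H-\{a,c\}$. In particular, $K'$ is not adjacent to $b$, so it is itself a component of $H-\{a,c\}$.

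We claim that $(a,c,K')$ satisfies (7). If not, there are $d\in K'$ and a component $Q'$ of $K'-d$ that contains a $d$-rim of length $2\rho$. The set $Q'$ is adjacent to $a$, as otherwise $(d,c,Q')$ would be a smaller triple. But then $Q\cup\{a\}\cup Q'$ is connected in $H-\{c,d\}$, contradicting Lemma 7.2.

From now on, let $(a,b,K)$ satisfy (7). Then $K\cup\{b\}$ is quiet. Indeed, $K$ contains no $b$-rim of length $\rho$ by Lemma 7.2, and for $c\in K$ a $c$-rim of length $4\rho$ within $K\cup\{b\}$ would yield one of length $2\rho$ within $K$.

**Step 2: Choosing the vertex in $V_a$** By minimality, there is a solution $S_0$ on $V(H)\setminus K$. Let $u\in V_a$ and $v_0\in V_b$ be its vertices in these two subsets. As $S_0$ does not extend to $K$, (6) shows that $u$ and $v_0$ together have more than $7\Delta/4$ conflicts in the subsets of $K$. Hence $b$ is adjacent to $K$, and $u$ has fewer than $\Delta/4$ conflicts outside the subsets of $K$.

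By (6), there is a solution $S_1$ on $K\cup\{b\}$ that avoids $\Gamma(u)$. Let $v$ be its vertex in $V_b$.

**Step 3: Extending the solution** Let $L$ be the component of $H-(K\cup\{a\})$ that contains $b$. We show by induction on $|L'|$ that every connected set $L'\subseteq L$ with $b\in L'$ has a solution that contains $v$ and avoids $\Gamma(u)$.

If $L'\setminus\{b\}$ is quiet, this follows from (6), since we need to avoid fewer than $\Delta+\Delta/4$ vertices. Otherwise, there are $c\in L'\setminus\{b\}$ and a $c$-rim of length $4\rho$ within $L'\setminus\{b\}$. Let $P$ be the component of $L'-c$ containing this rim. We have $b\notin P$, because otherwise $P$ and $K$ would lie in one component of $H-\{a,c\}$, contrary to Lemma 7.2. Choose $c$ and the rim such that $|P|$ is minimum.

The set $L'\setminus P$ is connected and contains $b$. Moreover, $P$ is quiet. To see this, suppose that some $c'\in P$ has a $c'$-rim of length $4\rho$ within $P$. The component of $L'-c'$ containing it avoids $b$, as shown above, and hence avoids the connected set $L'\setminus P$. It is therefore smaller than $P$, a contradiction.

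By induction, there is a suitable solution on $L'\setminus P$. The only neighbour of $P$ in $L'$ is $c$. To extend the solution to $P$, we thus have to avoid $\Gamma(u)$ and the conflicts of the vertex chosen in $V_c$. These are fewer than $5\Delta/4$ vertices in the subsets of $P$, so (6) completes the induction.

Finally, combine $u$, the solution $S_1$, the solution on $L$ just found, and the vertices of $S_0$ on the other components of $H-(K\cup\{a\})$. This is a solution of the whole instance, a contradiction. □

**Example 7.5.** *Let $\mathcal C$ consist of all minors of fans. Each of its non-empty members becomes a forest after deleting one vertex, which is not true of $D_3$. Hence $\tau(\mathcal C)<2$, although by Theorem 3.3 some vertices may lie in no solution even for $n=2\Delta-1$. The obstructions in Corollary 6.5 and Theorem 7.4 therefore describe different classes.*

# 8 Conclusions

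We have determined the minor-closed classes of dependency graphs on which the factor 2 in Haxell's theorem can be lowered. The boundary runs through the series-parallel graphs. Their threshold is 1 for forests and holes and $3/2$ for cacti, and it approaches 2 exponentially fast in the size of the excluded fan. In general, double fans are the only obstruction to a smaller factor for feasibility, and fans are the only obstruction to a smaller factor for extending every vertex to a solution.

Several questions remain open. The constant $\varepsilon$ that our proof gives in Theorem 7.4 is very small, and we do not know whether it can be taken to be $2^{-O(k)}$. We also do not know whether the lower bound in Theorem 6.6 is exact for $k\ge4$, or whether some graph attains the value $6/5$ in Theorem 4.1. Finally, it would be interesting to find the obstructions for classes that are closed only under taking subgraphs.

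## References

[1] R. Aharoni, R. Holzman, D. Howard, and P. Sprüssel. Cooperative colorings and independent systems of representatives. *Electronic Journal of Combinatorics*, 22(2):P2.27, 2015.

[2] A. Bärmann, P. Gemander, and M. Merkert. The clique problem with multiple-choice constraints under a cycle-free dependency graph. *Discrete Applied Mathematics*, 283:59–77, 2020.

[3] A. Bärmann, P. Gemander, M. Merkert, A.-K. Wiertz, and F. J. Zaragoza Martínez. Algorithms for the clique problem with multiple-choice constraints under a series-parallel dependency graph. *Discrete Applied Mathematics*, 324:145–166, 2023.

[4] B. Bollobás, P. Erdős, and E. Szemerédi. On complete subgraphs of $r$-chromatic graphs. *Discrete Mathematics*, 13(2):97–107, 1975.

[5] S. Cambie, P. Haxell, R. J. Kang, and R. Wdowinski. A precise condition for independent transversals in bipartite covers. arXiv:2308.14778, 2023.

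[6] W. H. Cunningham and J. Edmonds. A combinatorial decomposition theory. *Canadian Journal of Mathematics*, 32(3):734–765, 1980.

[7] G. Ding, S. Dziobiak, and H. Wu. Large $W_k$- or $K_{3,t}$-minors in 3-connected graphs. *Journal of Graph Theory*, 82(2):207–217, 2016.

[8] P. Haxell. A condition for matchability in hypergraphs. *Graphs and Combinatorics*, 11(3):245–248, 1995.

[9] P. Haxell. A note on vertex list colouring. *Combinatorics, Probability and Computing*, 10(4):345–347, 2001.

[10] P. Haxell and T. Szabó. Odd independent transversals are odd. *Combinatorics, Probability and Computing*, 15(1–2):193–211, 2006.

[11] P. Haxell and R. Wdowinski. Constructing graphs with no independent transversals. *Electronic Journal of Combinatorics*, 31(2):P2.39, 2024.

[12] P. Haxell and R. Wdowinski. Degree criteria and stability for independent transversals. arXiv:2305.10595, 2023.

[13] J. Hodor, H. La, P. Micek, and C. Rambaud. Quickly excluding an apex-forest. Preprint, 2024.

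[14] G. Jin. Complete subgraphs of $r$-partite graphs. *Combinatorics, Probability and Computing*, 1(3):241–250, 1992.

[15] P.-S. Loh and B. Sudakov. Independent transversals in locally sparse graphs. *Journal of Combinatorial Theory, Series B*, 97(6):904–918, 2007.

[16] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1):92–114, 1986.

[17] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58(1):22–33, 1993.

[18] T. Szabó and G. Tardos. Extremal problems for transversals in graphs with bounded degree. *Combinatorica*, 26(3):333–351, 2006.

[19] W. T. Tutte. How to draw a graph. *Proceedings of the London Mathematical Society*, 13:743–767, 1963.

[20] W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.

[21] R. Yuster. Independent transversals in $r$-partite graphs. *Discrete Mathematics*, 176:255–261, 1997.
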